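\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DE}{\textsc{DriftElim}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\bfseries When Does Slow Variation Help in Non-stationary Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-stationary bandit may obey a limit $\delta$ on its drift in every time-step, or only a budget $T\delta$ on its total variation. Krishnamurthy and Gopalan showed that, with two arms, the stronger promise does not improve the minimax rate. We determine when it does, for every problem whose expected rewards and observations are affine in a finite-dimensional parameter moving in the interior of a convex set. Write the two minimax rates as $T\delta^{\alpha_S}$ and $T\delta^{\alpha_B}$. For non-trivial problems with bandit feedback, either $\alpha_S=\alpha_B$ or $\alpha_B=1/2<\alpha_S\le4/7$, and all these separations occur. Thus, for $\delta$ of order $1/T$, slow variation can lower the regret from $T^{1/2}$ to $T^{3/7}$, cannot lower it further, and improves no other rate. We also find all possible pairs of exponents under general linear feedback. The proofs rest on a formula for the minimax regret under a drift limit, and on an elimination algorithm that attains it up to logarithmic factors.
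\end{abstract}

\section{INTRODUCTION}

There are two common ways to say that a bandit problem changes gradually. A \emph{variation budget} \citep{bgz} bounds the total movement of the expected rewards. A \emph{drift limit} bounds their movement in each time-step. The second is the stronger promise: it forbids jumps, and it tells the learner how long its conclusions stay valid. \citet{kg} asked whether this promise can be turned into lower regret. For two arms they found that it cannot in the worst case. The minimax regret is of order $T\delta^{1/3}$ both under the drift limit $\delta$ and under the budget $T\delta$.

The reason is particular to their problem. In the hardest instances the two arms are nearly tied, so the harmful changes are small enough to be made slowly. When the arms are prices, doses or feature vectors, the most harmful change may be large, and it is unclear whether the two models still agree. We answer this question for finite-dimensional linear problems, with arbitrary compact arm sets and arbitrary linear feedback. Let $T\delta^{\alpha_S}$ and $T\delta^{\alpha_B}$ be the minimax rates under the drift limit and the budget. Our contributions are as follows.

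\begin{enumerate}
\item For bandit feedback, the two rates differ only when $\alpha_B=1/2$. In that case $\alpha_S$ can take every value in $(1/2,4/7]$ and no other (Theorem~\ref{thm:bandit}). So slow variation can reduce regret by a polynomial factor, already with one unknown parameter and unit Gaussian noise.

\item For general feedback, the two rates agree whenever $\alpha_S\le1/2$. This extends the conclusion of Krishnamurthy and Gopalan to all problems with finitely many arms, among others. Beyond this threshold, the possible pairs form exactly the triangle $1/2\le\alpha_B\le\alpha_S\le2/3$ (Theorem~\ref{thm:general}).

\item We characterise the minimax regret under a drift limit by a two-point quantity, the \emph{hidden gap}. One algorithm attains it on every problem and has an instance-dependent guarantee (Theorem~\ref{thm:instance}). To compare the two models, we prove matching bounds for both (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
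\end{enumerate}

\subsection{Related Work}

The closest work is \citet{kg}, from which we take the question and the ramp-shaped lower bound instances. The rate $T\delta^{1/3}$ was obtained as an upper bound by \citet{slivkins}. \citet{jia} and \citet{suk} treat other degrees of smoothness in time. These rates are for finitely many unrelated arms.

Under a budget $V$, the worst-case rate for linear bandits is $V^{1/3}T^{2/3}$ \citep{cheung,weiluo,hu}. Forecasting with squared loss and full information has rate $V^{2/3}T^{1/3}$ \citep{baby}. \citet{keskin} and \citet{jiang} study pricing under a quadratic variation budget. The square-root cost of watching for jumps goes back to \citet{gm}, and it is the dominant cost when the noise vanishes \citep{whl,zhang}. This cost is responsible for our threshold. We are not aware of an earlier characterisation of regret under a drift limit for structured problems, or of a separation of the two models at a fixed noise level.

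Our feedback model is linear partial monitoring, whose stationary finite games were classified by \citet{klk}, following \citet{bartok}. The hidden gap is a modulus of continuity in the spirit of \citet{dl}. Its two versions are analogous to the constrained and offset decision-estimation coefficients \citep{fgh,fkqr}. Our algorithm borrows elimination over distributions from \citet{dudik}, optimal design from \citet{kw}, and selective recording of samples from \citet{auer} and \citet{takemura}. \citet{hu} also treat the drift within a block as misspecification. Our budget upper bound uses the information-theoretic method of \citet{rvr}, with minimax duality as in \citet{bdkp}; \citet{min} applied that method to non-stationary bandits.

\section{SETTING AND PRELIMINARIES}

The arms form a compact metric space $\mathcal A$. The parameter lies in an open convex subset $\Omega$ of the Euclidean unit ball of $\mathbb R^d$. The expected reward $\mu_a(\theta)$ of arm $a$ is affine in $\theta$, with gradient $\phi_a$. Its gap is $\Delta_a(\theta)=\mu^*(\theta)-\mu_a(\theta)$, where $\mu^*=\max_a\mu_a$.

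Pulling $a$ produces an observation $Y\sim P_{a,\theta}$, a random vector with mean $M_a\theta$ once a known offset is subtracted. The feedback is \emph{bandit feedback} if $M_a=\phi_a^\top$. Everything but the parameter is known, and $\mu_a$ and $M_a$ are continuous in $a$. We assume that $\norm{\phi_a}\le1$, $\norm{M_a}\le1$ and $\Delta_a\le1$ on $\Omega$, and that for some constant $\kappa$,
\begin{equation}\label{eq:noise}
\E\, e^{\ip{z}{Y-M_a\theta}}\le e^{\norm z^2/2}\ \text{ for all } z,\qquad
KL(P_{a,\theta},P_{a,\theta'})\le\kappa\norm{M_a(\theta-\theta')}^2 .
\end{equation}
This covers Gaussian noise, and Bernoulli rewards with means bounded away from $0$ and $1$. A problem is \emph{non-trivial} if no arm is optimal throughout $\Omega$.

The letter $\Theta$ always denotes a non-empty compact convex subset of $\Omega$, and $\Theta_\rho$ its closed $\rho$-neighbourhood. We take $\rho\in(0,1]$ small enough that $\Theta_{2\rho}\subset\Omega$. An instance is a path $(\theta_1,\dots,\theta_T)\in\Theta^T$ fixed in advance. For $\delta\in(0,1]$ we consider the classes
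\[
S_\delta=\Big\{\max_{t<T}\norm{\theta_{t+1}-\theta_t}\le\delta\Big\}
\quad\subset\quad
B_\delta=\Big\{\sum_{t<T}\norm{\theta_{t+1}-\theta_t}\le T\delta\Big\}.
\]

\begin{definition}[Regret and exponents]\label{def:exp}
An algorithm that pulls $a_1,\dots,a_T$ has regret $\E\sum_t\Delta_{a_t}(\theta_t)$. For $X\in\{S,B\}$, let $R^X_\Theta(T,\delta)$ be the minimax regret over $X_\delta$, for algorithms that know $T$, $\delta$ and $\Theta$. The exponent $\alpha_X$ is the supremum of all $\alpha\ge0$ such that, for every $\Theta$,
\[
\sup_{T\ge9/\delta}R^X_\Theta(T,\delta)/T=O(\delta^\alpha)\qquad\text{as }\delta\to0 .
\]
\end{definition}

\paragraph{Designs and the Hidden Gap.}
A \emph{design} is a probability distribution $p$ on $\mathcal A$. Write $\Delta_p=\E_{a\sim p}\Delta_a$, $G_p=\E_{a\sim p}M_a^\top M_a$, and $\norm v_G^2=v^\top Gv$. For a move from $\theta$ to $\theta'=\theta+v$, define
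\[
g(\theta,\theta')=\max\{\Delta_a(\theta'):\Delta_a(\theta)=0\},\qquad
\Psi_\eps(\theta,\theta')=\norm v\cdot\max\{\norm v_{G_p}^2:\Delta_p(\theta)\le\eps\}.
\]
Thus $g$ is the loss from keeping an arm that used to be optimal. It is convex and $2$-Lipschitz in $\theta'$. The quantity $\Psi_\eps$ is non-decreasing in $\eps$ and at most $\norm v^3$.

\begin{definition}[Hidden gap]
With the convention $\sup\emptyset=0$, let
\begin{align*}
\lambda^S_\Theta(\theta,\delta)&=\sup\{\eps>0:\ g(\theta,\theta')\ge\eps\text{ and }\Psi_\eps(\theta,\theta')\le\delta\text{ for some }\theta'\in\Theta\},\\
\lambda^B_\Theta(\theta,\delta)&=\sup\{\eps>0:\ g(\theta,\theta')\ge\eps\text{ and }\Psi_\eps(\theta,\theta')\le\delta\, g(\theta,\theta')/\eps\text{ for some }\theta'\in\Theta\},
\end{align*}
for any $\delta\ge0$. We call such a triple $(\theta,\theta',\eps)$ a \emph{witness}. Put $\lambda^X_\Theta(\delta)=\sup_{\theta\in\Theta}\lambda^X_\Theta(\theta,\delta)$.
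\end{definition}

To read these definitions, consider a learner that spends regret $\eps$ per time-step on exploration. Under a drift limit the move takes $\norm v/\delta$ time-steps, in which the learner gathers about $\Psi_\eps/\delta$ units of information. So $\lambda^S$ is the largest gap that can be opened unnoticed. Under a budget the move can be a jump. It stays unnoticed for about $\norm v/\Psi_\eps$ time-steps, costs $g$ in each, and can be repeated about $T\delta/\norm v$ times. The total cost $T\delta g/\Psi_\eps$ reaches $T\eps$ exactly under the condition in $\lambda^B$.

\section{ALGORITHM DESCRIPTION}

The algorithm \DE{} keeps a confidence set $C_t$ for the current parameter. It eliminates every design whose worst gap over $C_t$ is more than twice the smallest possible. Among the survivors it plays one that is informative in all directions at once. The following form of the Kiefer--Wolfowitz theorem provides it.

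\begin{lemma}[Dominating design]\label{lem:design}
Every non-empty, convex, weakly closed set $\mathcal P$ of designs contains a design $p^*$ with $G_p\preceq d\,G_{p^*}$ for all $p\in\mathcal P$.
\end{lemma}
\begin{proof}
Restrict all matrices to the sum of the ranges of the $G_p$, and let $p^*$ maximise $\log\det G_p$. First-order optimality gives $\tr(G_{p^*}^{-1}G_p)\le d$.
\end{proof}

Different directions of the parameter are observed at different rates, so no single window length suits them all. \DE{} therefore runs one least-squares estimate for each accuracy $x_j=2^{-j}$. Level $j$ restarts before the parameter can have moved by more than $x_j$. It records an observation only along directions that it does not yet know to accuracy $x_j$. This keeps the drift in heavily observed directions from biasing the others.

\begin{algorithm}[h]
\small
\caption{\DE}
{\bf Input:} Horizon $T\ge2$, drift limit $\delta$, set $\Theta$, margin $\rho$.
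\begin{algorithmic}[1]
\State Set $L=6d\log T$, $\beta=18\sqrt L$, $J=\lceil\frac13\log_2T\rceil$, and $x_j=2^{-j}$, $n_j=\lceil x_j/\delta\rceil$ for $j=1,\dots,J$.
\For{$t=1,\dots,T$}
\State For each $j$ such that $n_j$ divides $t-1$, set $\Lambda_j\gets LI$ and $\xi_j\gets0$. \Comment{New block at level $j$}
\State $C_t\gets\{\theta\in\Theta_\rho:\norm{\theta-\Lambda_j^{-1}\xi_j}_{\Lambda_j}\le2\beta\text{ for all }j\}$, or $\Theta_\rho$ if this set is empty.
\State $\eps_t\gets\min_p\max_{\theta\in C_t}\Delta_p(\theta)$ and $\mathcal P_t\gets\{p:\max_{\theta\in C_t}\Delta_p(\theta)\le2\eps_t\}$.
\State Let $p_t$ be a dominating design of $\mathcal P_t$. Pull $a_t\sim p_t$ and observe $Y_t$.
\State Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $G_t=G_{p_t}$.
\For{$j=1,\dots,J$}
\State $\Pi_{j,t}\gets$ the orthogonal projection onto the span of those $u_i$ with $\norm{u_i}_{\Lambda_j^{-1}}>x_j$. \Comment{Recorded directions}
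\State $\Lambda_j\gets\Lambda_j+\Pi_{j,t}G_t$ and $\xi_j\gets\xi_j+\Pi_{j,t}M_{a_t}^\top Y_t$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL GUARANTEES}

In the next two theorems, $C$ is a universal constant times $d^7/\rho^4$.

\begin{theorem}[Instance-dependent regret bound]\label{thm:instance}
Run \DE{} on a path in $S_\delta$. With probability at least $1-1/T$, there are $\delta_1,\dots,\delta_T\ge0$ such that
\[
\Delta_{p_t}(\theta_t)\le2\lambda^S_{\Theta_{2\rho}}(\theta_t,\delta_t)\ \text{ for all }t,
\qquad\text{and}\qquad
\sum_{t=1}^T\delta_t\le C(1+T\delta)\log^4T .
\]
\end{theorem}

\begin{theorem}[Minimax upper bound]\label{thm:upper}
For $X\in\{S,B\}$ and $T\ge9/\delta$,
\[
R^X_\Theta(T,\delta)\le C\,T\,\lambda^X_{\Theta_{2\rho}}(\delta)\log^4(e/\delta)+T\delta .
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For $X\in\{S,B\}$ and $T\ge9/\delta$,
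\[
R^X_{\Theta_\rho}(T,\delta)\ge\frac{\rho\, e^{-30\kappa}}{144}\,T\,\lambda^X_\Theta(\delta).
\]
\end{theorem}

These bounds show that $\alpha_X$ is the exponent of $\lambda^X$. Our main results compare the two exponents.

\begin{theorem}[General feedback]\label{thm:general}
Every non-trivial problem satisfies
\[
\alpha_S=\alpha_B\in\{0\}\cup[\tfrac14,\tfrac12]
\qquad\text{or}\qquad
\tfrac12\le\alpha_B\le\alpha_S\le\tfrac23 .
\]
Every such pair occurs for a problem with $d=1$ and unit Gaussian noise.
\end{theorem}

A \emph{blind move} is a pair $\theta,\theta'\in\Omega$ for which some arm is optimal at $\theta$, is sub-optimal at $\theta'$, and has the same expected reward at both.

\begin{theorem}[Bandit feedback]\label{thm:bandit}
Every non-trivial problem with bandit feedback satisfies
\[
\alpha_S=\alpha_B\in[\tfrac13,\tfrac23]
\qquad\text{or}\qquad
\alpha_B=\tfrac12<\alpha_S\le\tfrac47 .
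\]
The second case holds if and only if $\alpha_S>1/2$ and the problem has a blind move. Every listed pair occurs for a bandit problem with $d=1$ and unit Gaussian noise.
\end{theorem}

\paragraph{Discussion}
With finitely many arms, a non-trivial problem has a parameter at which two arms with different gradients are both optimal. From there $g$ grows linearly in some direction, while $\Psi_\eps\le\norm v^3$. Hence $\alpha_S\le1/3$, and the two models have the same exponent whatever the feedback. The two-armed equivalence of \citet{kg} is one case of this.

A separation needs a continuum of arms, but it can be simple. Let the learner choose a position $x\in[-1,1]$ and observe a noisy reward with mean proportional to
\[
x\theta-\tfrac56|x|^{6/5},\qquad\theta\in[-\tfrac12,\tfrac12].
\]
This is the case $\gamma=6$ of Section~\ref{sec:examples}. Up to logarithmic factors, the minimax regret is $T\delta^{10/19}$ under the drift limit and $T\delta^{1/2}$ under the budget. At $\theta=0$ the best position reveals nothing, so the learner must pay to watch for changes. A drift limit lets it check less often.

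\section{PROOF SKETCHES}

Complete proofs are in the appendices, apart from the constructions, which are in Section~\ref{sec:examples}.

\paragraph{Proof sketch for Theorems~\ref{thm:instance} and~\ref{thm:upper}.}
For a matrix $G=\sum_i\sigma_iu_iu_i^\top\succeq0$ with a chosen orthonormal eigenbasis, put
\begin{equation}\label{eq:gamma}
\Gamma_G(v)=\sum_i\sigma_i|\ip{u_i}{v}|^3 .
\end{equation}
For any sequence of designs, the widths of the confidence sets, measured by $\Gamma_{G_t}$, sum to $\widetilde O(1+T\delta)$. If $\eps_t$ is large, then $C_t$ contains a harmful move. Splitting that move along the eigenbasis produces a witness whose $\Psi$ is bounded by the width. Under a budget, a jump can invalidate a confidence set at any time. There we prove a similar cubic bound for the posterior mean under an arbitrary prior, and then use duality.

\paragraph{Proof sketch for Theorem~\ref{thm:lower}.}
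We build the instance block by block. If the algorithm would pay more than $\eps$ per time-step at $\theta$, the parameter stays there. Otherwise the algorithm gathers too little information, and the parameter moves along the witness or in the opposite direction.

\paragraph{Proof sketch for Theorems~\ref{thm:general} and~\ref{thm:bandit}.}
A budget witness at speed $\delta$ is a slow witness, with gap $g$, at speed $\delta(g/\eps)^2$. This square gives the threshold $1/2$. For bandits without blind moves, the optimal arm reveals harmful changes for free, and the two models agree. Along a blind move, the signal of the optimal arm must rise from zero. The stretch on which it is still weak contains enough curvature to force $\alpha_S\le4/7$.

\section{EXAMPLES}\label{sec:examples}

This section proves the existence claims of Theorems~\ref{thm:general} and~\ref{thm:bandit}. Throughout, $\Omega=(-1,1)$, the noise is unit Gaussian, $\Theta$ is a symmetric interval of positive length, and $\eps$ is small. Rewards are scaled by a constant to meet our normalisation. Constants hidden in $\lesssim$ and $\asymp$ depend on the problem and on $\Theta$.

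Let $\mathcal A=[-1,1]$ and let $\mu_a$ be the tangent to $|\theta|^\gamma$ at $a$, where $\gamma>1$. Let $M_a^2\asymp|a|^\nu$, where $\nu\ge0$. Homogeneity and Taylor's formula give $\Delta_a(\theta)\asymp(\theta-a)^2(|\theta|+|a|)^{\gamma-2}$. With $s=\max\{|\theta|,\eps^{1/\gamma}\}$, we claim that
\begin{equation}\label{eq:family}
g(\theta,\theta+v)\asymp v^2(|\theta|+|v|)^{\gamma-2},\qquad
\Psi_\eps(\theta,\theta+v)\asymp|v|^3(s^\nu+\eps).
\end{equation}
The first relation holds because $a=\theta$ is the only optimal arm. For the second, one of the arms $\pm s$ has gap $O(\eps)$, and arm $1$ can be played with probability $\eps$. Conversely, arms with $|a|\le2s$ have $M_a^2\lesssim s^\nu$. The others have $\Delta_a(\theta)\asymp|a|^\gamma$, so $M_a^2\lesssim\Delta_a(\theta)\max\{1,s^{\nu-\gamma}\}$. Since $\eps s^{\nu-\gamma}\le s^\nu$, the claim follows.

The shortest move with $g\ge\eps$ has length of order $v_*=\eps^{1/2}s^{1-\gamma/2}\le s$. Hence
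\begin{equation}\label{eq:least}
\inf\{\Psi_\eps:g\ge\eps\}\asymp\min_{\eps^{1/\gamma}\le s\le1}\eps^{3/2}s^{3-3\gamma/2}(s^\nu+\eps).
\end{equation}
If this infimum is of order $\eps^A$, then $\lambda^S_\Theta(\delta)\asymp\delta^{1/A}$. The same holds for $\lambda^B$, with $\eps\Psi_\eps/g$ in place of $\Psi_\eps$.

\paragraph{General feedback.}
Let $\nu\le\gamma$. Then $s^\nu\ge\eps$, so the minimum in \eqref{eq:least} is attained, up to constants, at an endpoint. For moves with $g\ge\eps$ we also have $\eps\Psi_\eps/g\asymp\eps s^\nu|v|\max\{s,|v|\}^{2-\gamma}$. This is smallest at $|v|\asymp v_*$ or at $|v|\asymp1$. Therefore
\begin{equation}\label{eq:exps}
\frac1{\alpha_S}=\max\Big\{\frac32,\frac{3+\nu}\gamma\Big\},\qquad
\frac1{\alpha_B}=\max\Big\{\frac1{\alpha_S},1+\frac\nu\gamma\Big\}.
\end{equation}
Given $3/2\le A\le A'\le2$, the choice $\gamma=3/(1+A-A')$ and $\nu=(A'-1)\gamma$ yields $(\alpha_S,\alpha_B)=(1/A,1/A')$. This fills the triangle. The choice $\nu=\gamma\in(1,3]$ yields every common value in $(1/4,1/2]$.

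For the value $1/4$, take two arms with rewards $\pm\theta/4$ and $M_a=0$, and a third with reward $-1/2$ and $M_a=1$. Then $\Psi_\eps\asymp\eps|v|^3$, and the shortest move with $g\ge\eps$ has length $2\eps$. Removing the third arm yields the value $0$.

\paragraph{Bandit feedback.}
The two arms $\pm\theta/4$ with bandit feedback have common exponent $1/3$. In the tangent family, adding a large multiple of $\theta$ to every reward leaves the gaps unchanged and makes $\nu=0$. By \eqref{eq:exps}, the values $\gamma\in(1,2]$ then give every common exponent in $(1/3,2/3]$.

Without this addition, bandit feedback means $\nu=2\gamma-2$. For $\gamma>4$, the minimum in \eqref{eq:least} is attained, up to constants, at $s^\nu=\eps$. This gives
\[
\lambda^S_\Theta(\delta)\asymp\delta^{\alpha_S},\qquad\alpha_S=\frac{4\gamma-4}{7\gamma-4},
\]
which takes every value in $(1/2,4/7)$. A move of constant length from $0$ has $g\asymp1$ and $\Psi_\eps\asymp\eps$. Together with \eqref{eq:sqrt} below, this gives $\lambda^B_\Theta(\delta)\asymp\delta^{1/2}$.

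For the endpoint $4/7$, use the tangents to a function $h$ with $h'(\theta)=\sgn(\theta)e^{-1/|\theta|}$. For each fixed $\eta\in(0,1)$ we have $h''\lesssim|h'|^{1-\eta}$. Take a move with $g(\theta,\theta')\ge\eps$, and let $m=\max\{|h'(\theta)|,|h'(\theta')|\}$. Both $g(\theta,\theta')$ and $g(\theta',\theta)$ are $O(m^{1-\eta}v^2)$. So a design of cost $\eps$ can play the endpoint arm of slope $\pm m$ with probability of order $\eps/(m^{1-\eta}v^2)$. It can instead play arm $1$ with probability $\eps$. Hence
\[
\Psi_\eps\gtrsim\eps|v|\,(m^{1+\eta}+v^2)\ge\eps\,(m^{1+\eta}v^2)^{3/4}\gtrsim\eps^{1+\frac34\cdot\frac{1+\eta}{1-\eta}} .
\]
Letting $\eta\to0$ gives $\alpha_S\ge4/7$. Moves from $0$ are blind, so Appendix~\ref{app:bandit} gives $(\alpha_S,\alpha_B)=(4/7,1/2)$.

\section{CONCLUSION}

In finite-dimensional linear problems, a drift limit improves on a variation budget only when the regret under the budget is already at most about $T\sqrt\delta$. With bandit feedback the largest improvement is from $T\delta^{1/2}$ to $T\delta^{4/7}$.

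These results concern the exponents of a fixed problem, with $\delta$ known and the parameter kept away from the boundary of $\Omega$. They leave open whether the two models can differ in their dependence on $d$. We make no claim of computational efficiency, and the algorithm for the budget is obtained non-constructively.

\appendix

\section{Proof of Theorem~\ref{thm:instance}}

We begin with two geometric lemmas.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\theta$, $\theta'=\theta+v$ and $\theta''=\theta-rv$ lie in $\Omega$, with $r>0$. For all designs $p$ and $q$,
\[
\Delta_p(\theta')\le\Delta_q(\theta')+(1+1/r)\Delta_p(\theta)+\Delta_q(\theta'')/r .
\]
\end{lemma}
\begin{proof}
The function $f=\Delta_p-\Delta_q$ is affine, so $f(\theta')=(1+1/r)f(\theta)-f(\theta'')/r$. Now use that gaps are non-negative.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\theta,\theta'\in\Theta_\rho$ and $G\succeq0$. There is a vector $w$ with $\theta+w\in\Theta_{2\rho}$ such that
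\[
g(\theta,\theta+w)\ge g(\theta,\theta'),\qquad\norm w\,\norm w_G^2\le(4d/\rho)^3\,\Gamma_G(\theta'-\theta).
\]
\end{lemma}
\begin{proof}
Let $v=\theta'-\theta$, and let $v_1,\dots,v_d$ be its components in the eigenbasis of \eqref{eq:gamma}. Put $s=\rho/4$ and $\tau=\rho^2/(4d)$. Let $v_0$ be the sum of the components longer than $\tau$, and put $w_0=v_0/(1-s)$. For $i\ge1$, put $w_i=(d/s)v_i$ if $\norm{v_i}\le\tau$, and $w_i=0$ otherwise. Then $v=(1-s)w_0+\sum_{i\ge1}(s/d)w_i$ is a convex combination.

For $i\ge1$ we have $\norm{w_i}\le\rho$ and $\norm{w_i}\norm{w_i}_G^2\le(d/s)^3\Gamma_G(v)$. Since $\norm v\le2$, we also have
\[
\norm{w_0-v}\le\frac{2s}{1-s}+d\tau\le\rho,\qquad
\norm{w_0}\norm{w_0}_G^2\le(4/3)^3\cdot\frac{2\Gamma_G(v)}\tau\le(4d/\rho)^3\Gamma_G(v).
\]
So all the points $\theta+w_i$ lie in $\Theta_{2\rho}$. By convexity, $g(\theta,\cdot)$ is at least $g(\theta,\theta')$ at one of them.
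\end{proof}

Write $\Lambda_{j,t}$ and $\hat\theta_{j,t}=\Lambda_{j,t}^{-1}\xi_{j,t}$ for the values used to form $C_t$, and put $H_{j,t}=\Pi_{j,t}G_t$. We have $0\preceq H_{j,t}\preceq I\preceq\Lambda_{j,t}$. The recording rule and the inequality $x\le2\log(1+x)$ on $[0,1]$ give
\[
x_j^2\tr H_{j,t}\le\tr(\Lambda_{j,t}^{-1}H_{j,t})\le2\log\frac{\det(\Lambda_{j,t}+H_{j,t})}{\det\Lambda_{j,t}} .
\]
Summing over a block of level $j$,
\begin{equation}\label{eq:trace}
\sum_{t\in\text{block}}\tr H_{j,t}\le2d\log(1+T)/x_j^2\le L/x_j^2 .
\end{equation}

\begin{lemma}[Good event]\label{lem:good}
Let $\mathcal G$ be the event that $\norm{\theta_t-\hat\theta_{j,t}}_{\Lambda_{j,t}}\le\beta$ for all $j$ and $t$. Then $\mathbb P(\mathcal G)\ge1-1/T$.
\end{lemma}
\begin{proof}
Fix $j$ and $t$, drop the index $j$, and write $\Lambda=\Lambda_{j,t}$. Sums run over the times $s<t$ of the current block. We have
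\[
\Lambda(\hat\theta_t-\theta_t)=-L\theta_t+\sum_sH_s(\theta_s-\theta_t)+N,\qquad N=\sum_s\Pi_s(M_{a_s}^\top Y_s-G_s\theta_s).
\]
We bound the $\Lambda^{-1}$-norm of each term. For the first it is at most $\sqrt L$. For the second, Cauchy--Schwarz gives the bound $(\sum_s\norm{\theta_s-\theta_t}_{H_s}^2)^{1/2}$. This is at most $\sqrt L$ by \eqref{eq:trace}, because $\norm{\theta_s-\theta_t}\le(n_j-1)\delta\le x_j$.

For the third, fix $z$ with $\norm z\le1$ and put $w=M_{a_s}\Pi_sz$. Given the past and $a_s$, \eqref{eq:noise} gives $\E e^{\ip w{Y_s}}\le e^U$, where $U=\ip w{M_{a_s}\theta_s}+\norm w^2/2$. Since $|U|\le\frac32\norm w\le\frac32$, we have $e^U\le1+U+U^2$. Averaging over $a_s\sim p_s$ gives
\[
\E\big[e^{\ip w{Y_s}}\mid\text{past}\big]\le\exp\big(\ip z{\Pi_sG_s\theta_s}+3\norm z_{H_s}^2\big).
\]
Iterating and applying Markov's inequality, we get $\ip zN\le3\norm z_\Lambda^2+L$ with probability at least $1-e^{-L}$. Take a $1/(2\sqrt T)$-net of the unit ball with at most $(5\sqrt T)^d$ points. Since $T^2(5\sqrt T)^de^{-L}\le1/T$, with probability at least $1-1/T$ the inequality holds for all $j$, all $t$ and all net points.

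On this event, suppose $N\ne0$ and let $z^*=\sqrt L\,\Lambda^{-1}N/\norm N_{\Lambda^{-1}}$. As $LI\preceq\Lambda\preceq LTI$, the point $z^*$ lies in the unit ball, and some net point $z$ has $\norm{z-z^*}_\Lambda\le\sqrt L/2$. Then
\[
\tfrac12\sqrt L\,\norm N_{\Lambda^{-1}}\le\ip zN\le\tfrac{27}4L+L .
\]
So $\norm N_{\Lambda^{-1}}\le16\sqrt L$, and the three bounds add up to $\beta$.
\end{proof}

\begin{lemma}[Sum of cubic widths]\label{lem:width}
Let $W_t=\max_{\theta\in C_t}\Gamma_{G_t}(\theta-\theta_t)$. On $\mathcal G$,
\[
\sum_tW_t\le d(3\beta)^3+(6\beta)^3L(1+JT\delta).
\]
\end{lemma}
\begin{proof}
Let $\theta\in C_t$, let $u$ be one of the eigenvectors of $G_t$, and put $z=|\ip u{\theta-\theta_t}|\le2$. On $\mathcal G$ we have $z\le3\beta\norm u_{\Lambda_{j,t}^{-1}}$ for every $j$. Either $z\le3\beta x_J$, or $3\beta x_j<z\le6\beta x_j$ for some $j$. In the second case level $j$ records $u$. Since $x_J^3\le1/T$,
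\[
W_t\le d(3\beta)^3/T+\sum_j(6\beta x_j)^3\tr H_{j,t}.
\]
Level $j$ has at most $1+T\delta/x_j$ blocks. Now apply \eqref{eq:trace} and $\sum_jx_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Assume $\mathcal G$, and put $\delta_t=(8d/\rho)(4d/\rho)^3W_t$. Lemma~\ref{lem:width} gives the bound on $\sum_t\delta_t$. Since $\theta_t\in C_t$, we have $\Delta_{p_t}(\theta_t)\le2\eps_t$. It remains to find a witness for $\eps_t$, and we may assume $\eps_t>0$.

Let $q$ attain the minimum that defines $\eps_t$. Let $p$ be any design with $\Delta_p(\theta_t)\le\eps_t$. For $\theta'\in C_t$, the point $\theta''=\theta_t-\frac\rho3(\theta'-\theta_t)$ lies in $\Theta_\rho$ and satisfies $\norm{\theta''-\hat\theta_{j,t}}_{\Lambda_{j,t}}\le\beta+\rho\beta$ for all $j$. So $\theta''\in C_t$, and Lemma~\ref{lem:reflect} gives $\Delta_p(\theta')\le(2+6/\rho)\eps_t\le8\eps_t/\rho$. It follows that $\frac\rho8p+(1-\frac\rho8)q\in\mathcal P_t$. By Lemma~\ref{lem:design}, $G_p\preceq(8d/\rho)G_t$. Hence, for every $w$,
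\[
\Psi_{\eps_t}(\theta_t,\theta_t+w)\le(8d/\rho)\norm w\norm w_{G_t}^2 .
\]

By the definition of $\eps_t$, an arm that is optimal at $\theta_t$ has gap at least $\eps_t$ at some $\theta'\in C_t$. Lemma~\ref{lem:split} turns $\theta'$ into a point $\theta_t+w\in\Theta_{2\rho}$ with $g(\theta_t,\theta_t+w)\ge\eps_t$ and $\Psi_{\eps_t}(\theta_t,\theta_t+w)\le\delta_t$. Therefore $\eps_t\le\lambda^S_{\Theta_{2\rho}}(\theta_t,\delta_t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

In both models we divide the horizon into epochs with lengths between $9/\delta$ and $20/\delta$, and restart in each. There are at most $T\delta/9$ epochs.

\subsection{Drift limit}

We first show that $\lambda^S$ grows at most linearly in the speed.

\begin{lemma}[Subdivision]\label{lem:chain}
Let $\Delta_a(\theta)=0$ and $\Delta_a(\theta+v)=y>0$. For an integer $k\ge1$, put $z_i=\theta+iv/k$. There are $0\le i<k$ and $0\le i'\le k$ with $|i-i'|=1$ and $g(z_i,z_{i'})\ge y/k^2$.
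\end{lemma}
\begin{proof}
Put $F_i=\Delta_a(z_i)$. Then $F_0=0$ and $F_1\le g(z_0,z_1)$. The gaps of two arms differ by an affine function, so they have the same second differences. Using an arm that is optimal at $z_i$, we get
\[
F_{i+1}-2F_i+F_{i-1}\le g(z_i,z_{i+1})+g(z_i,z_{i-1})\qquad(0<i<k).
\]
If all these values of $g$ were below $y/k^2$, summing twice would give $F_k<y$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
If $\delta'\ge\delta>0$, then $\lambda^S_\Theta(\delta')\le8(\delta'/\delta)\lambda^S_\Theta(\delta)$.
\end{lemma}
\begin{proof}
Let $\eps>\lambda^S_\Theta(\delta)$, and let $(\theta,\theta+v,y)$ be a slow witness at speed $\delta'$. We show that $y\le8\eps\delta'/\delta$, and may assume $y\ge\eps$. Shortening $v$ does not increase $\Psi_y$. So we may also assume that some arm $a$ has $\Delta_a(\theta)=0$ and $\Delta_a(\theta+v)=y$.

Apply Lemma~\ref{lem:chain} with $k=\lfloor\sqrt{y/\eps}\rfloor$. The resulting pair has $g\ge\eps$, so it has $\Psi_\eps>\delta$. That is, some design $p$ satisfies $\Delta_p(z_i)\le\eps$ and $\norm v\norm v_{G_p}^2>k^3\delta$. We claim that $\Delta_p(\theta)\le2ky$. This is clear if $i=0$. Otherwise apply Lemma~\ref{lem:reflect} to the points $z_i,z_0,z_k$, with $q=a$ and $r=(k-i)/i$, to get $\Delta_p(\theta)\le(k\eps+iy)/(k-i)\le2ky$.

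The design that uses $p$ with probability $1/(2k)$, and $a$ otherwise, therefore costs at most $y$ at $\theta$. Hence $\delta'\ge\Psi_y(\theta,\theta+v)>k^2\delta/2\ge y\delta/(8\eps)$.
\end{proof}

Apply Theorem~\ref{thm:instance} to an epoch of length $n$, and Lemma~\ref{lem:growth} to $\Theta_{2\rho}$. The expected regret of the epoch is at most
\[
1+16\lambda^S_{\Theta_{2\rho}}(\delta)\big(n+C(1+n\delta)\delta^{-1}\log^4n\big).
\]
Summing over the epochs proves the case $X=S$.

\subsection{Variation budget}

Until the last step, $T$ denotes the length of one epoch, and $L$, $J$ and $x_j$ are as in the algorithm. Let $V$ be the total variation of the path in this epoch. Fix $\eps>\lambda^B_{\Theta_{2\rho}}(\delta)$. By definition,
\begin{equation}\label{eq:offset}
g(\theta,\theta')\le\eps\big(1+\Psi_\eps(\theta,\theta')/\delta\big)\qquad\text{for all }\theta,\theta'\in\Theta_{2\rho}.
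\end{equation}

\paragraph{A policy for a given prior.}
Draw the path from a finitely supported prior on $\Theta^T$. Let $\mathcal F_t$ be the history before time $t$, and let $\bar\theta_t=\E[\theta_t\mid\mathcal F_t]\in\Theta$. Play a dominating design $p_t$ of the set $\{p:\Delta_p(\bar\theta_t)\le\eps\}$. Put $G_t=G_{p_t}$, $\Gamma_t=\Gamma_{G_t}(\theta_t-\bar\theta_t)$ and $K=d(4d/\rho)^3$.

Lemma~\ref{lem:design}, Lemma~\ref{lem:split} and \eqref{eq:offset} give $g(\bar\theta_t,\theta_t)\le\eps(1+K\Gamma_t/\delta)$. The same bound holds with $\theta_t$ replaced by $\bar\theta_t-\frac\rho2(\theta_t-\bar\theta_t)\in\Theta_\rho$. Apply Lemma~\ref{lem:reflect}, with $q$ an arm that is optimal at $\bar\theta_t$, to obtain
\begin{equation}\label{eq:bayes}
\Delta_{p_t}(\theta_t)\le(3\eps/\rho)(2+K\Gamma_t/\delta).
\end{equation}

\begin{lemma}[Cubic error of the posterior mean]\label{lem:posterior}
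$\E\sum_t\Gamma_t\le64d+128L(1+2J\,\E V)$.
\end{lemma}
\begin{proof}
Fix $j$ and an $(x_j/2)$-net $\mathcal N$ of the unit ball with at most $(5/x_j)^d$ points. Define a quantised path $Q$ as follows. It starts at a net point nearest to $\theta_1$. It stays put until its distance from $\theta_t$ exceeds $x_j$, and then moves to a net point nearest to $\theta_t$. Thus $\norm{Q_t-\theta_t}\le x_j$ for all $t$, and $Q$ is described by a list of at most $1+2V/x_j$ pairs of a time and a net point. Give a list of length $\ell\ge1$ the weight $(2T|\mathcal N|)^{-\ell}$. These weights sum to at most $1$, and $\log(2T|\mathcal N|)\le L$. So the entropy of $Q$ is at most $L(1+2\E V/x_j)$.

Put $m_{j,t}=\E[\theta_t\mid\mathcal F_t,Q]$, so that $\norm{m_{j,t}-\theta_t}\le2x_j$. Given $\mathcal F_t$, the arm $a_t$ is independent of the path. By \eqref{eq:noise} and Hoeffding's lemma,
\[
\E\big[e^{\ip z{Y_t-M_{a_t}\bar\theta_t}}\mid\mathcal F_t,a_t\big]\le e^{\norm z^2}.
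\]
Conditioning also on $Q$ moves the mean of $Y_t$ to $M_{a_t}m_{j,t}$. By the Donsker--Varadhan inequality, the divergence of the new law from the old one is at least $\norm{M_{a_t}(m_{j,t}-\bar\theta_t)}^2/4$. By the chain rule, the expectations of these divergences sum to the mutual information between $Q$ and the full history. This is at most the entropy of $Q$, so
\begin{equation}\label{eq:info}
\E\sum_t\norm{m_{j,t}-\bar\theta_t}_{G_t}^2\le4L(1+2\E V/x_j).
\end{equation}

Now let $u$ be an eigenvector of $G_t$ and $z=|\ip u{\theta_t-\bar\theta_t}|\le2$. Either $z\le4x_J$, or $4x_j<z\le8x_j$ for some $j$. In the second case $|\ip u{m_{j,t}-\bar\theta_t}|\ge z/2$, and so $z^3\le32x_j\ip u{m_{j,t}-\bar\theta_t}^2$. Therefore
\[
\Gamma_t\le64d/T+32\sum_jx_j\norm{m_{j,t}-\bar\theta_t}_{G_t}^2 .
\]
Sum over $t$ and use \eqref{eq:info}.
\end{proof}

\paragraph{Removing the prior.}
Define a continuous function of the path by
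\[
\Phi=(3\eps/\rho)\Big(2T+(K/\delta)\big(64d+128L(1+2JV)\big)\Big).
\]
By \eqref{eq:bayes} and Lemma~\ref{lem:posterior}, every finitely supported prior admits a policy with Bayesian regret at most $\E\Phi$.

Fix a finite set of paths. To each randomised policy associate the vector, indexed by these paths, of its regret minus $\Phi$. These vectors form a convex set. If this set missed the open orthant $\{x:\max_ix_i<1\}$, a separating hyperplane would give a prior under which every policy has Bayesian regret at least $\E\Phi+1$. So some policy has regret below $\Phi+1$ on each of these paths.

If two paths are within $\eta$ of each other at all times, then by \eqref{eq:noise} and Pinsker's inequality the regrets of any policy on them differ by at most $2T\eta+T\eta\sqrt{\kappa T}$. Taking a fine enough net of $\Theta^T$ therefore gives a policy with regret at most $\Phi+2$ on every path.

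Finally, sum over the epochs. Their variations add up to at most the budget. Letting $\eps$ decrease to $\lambda^B_{\Theta_{2\rho}}(\delta)$ proves the case $X=B$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix an algorithm and a witness $(\theta,\theta+v,\eps)$ for $\lambda^X_\Theta(\delta)$. Write $g=g(\theta,\theta+v)\ge\eps$ and $\iota=\Psi_\eps(\theta,\theta+v)/\norm v\le4$. Put $\theta^+=\theta+v$ and $\theta^-=\theta-\frac\rho2v$. Both lie in $\Theta_\rho$. Apply Lemma~\ref{lem:reflect}, with $p$ the arm that attains $g$ and $q$ an arbitrary arm $a$, to get
\begin{equation}\label{eq:conflict}
\max\{\Delta_a(\theta^+),\Delta_a(\theta^-)\}\ge\rho g/3\qquad\text{for all }a .
\end{equation}
Let $c=\rho e^{-30\kappa}/36$.

\begin{lemma}[One block]\label{lem:block}
Fix the path before a block of length $N$ with $N\iota\le15$. Fix numbers $s_t\in[0,1]$ that equal $1$ on at least a third of the block. Consider the constant continuation $\theta$ and the two moving continuations $\theta+s_t(\theta^\pm-\theta)$. Either the constant one has expected regret at least $\eps N$ in the block, or a moving one has expected regret at least $cgN$ in the block.
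\end{lemma}
\begin{proof}
Let $P_0,P_+,P_-$ be the laws of the history up to the end of the block. Let $p$ be the law of the arm under $P_0$, averaged over the block. If $\Delta_p(\theta)>\eps$ we are done. Otherwise the chain rule and \eqref{eq:noise} give
\[
KL(P_0,P_\pm)\le\kappa N\norm v_{G_p}^2\le\kappa N\iota\le15\kappa .
\]
Let $\tau$ be an independent uniform time among those with $s_t=1$. By \eqref{eq:conflict}, for one choice of sign the event $A=\{\Delta_{a_\tau}(\theta^\pm)\ge\rho g/3\}$ has $P_0(A)\ge1/2$. Data processing gives $KL(P_0,P_\pm)\ge P_0(A)\log(1/P_\pm(A))-\log2$. So $P_\pm(A)\ge e^{-30\kappa}/4$, and the regret in the block is at least $\frac N3\cdot\frac{\rho g}3\cdot P_\pm(A)\ge cgN$.
\end{proof}

We apply the lemma to consecutive blocks, each time fixing the continuation it provides. The choices depend only on the law of the algorithm, so the resulting path is deterministic. Later choices do not affect the regret in earlier blocks. The path equals $\theta$ on an incomplete final block. In both cases below $N\le9/\delta\le T$, so the complete blocks cover at least half of the horizon.

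\paragraph{Case $X=S$:}
Let $n=\lceil\norm v/\delta\rceil$ and $N=3n$. Let $s_t=\min\{1,t/n,3-t/n\}$ at the $t$-th step of each block. The path then lies in $S_\delta$. The witness gives $\norm v\iota\le\delta$, so $N\iota\le3(1+4)=15$. Each block costs at least $c\eps N$, and the regret is at least $c\eps T/2$.

\paragraph{Case $X=B$:}
Let $N=\lceil\eps\norm v/(g\delta)\rceil$ and $s_t=1$. The witness gives $N\iota\le1+4$. Each moving block adds at most $2\norm v$ to the variation. Once there have been $k=\lfloor T\delta/(2\norm v)\rfloor$ moving blocks, keep the path at $\theta$. The path then lies in $B_\delta$, and $k\ge T\delta/(4\norm v)$ because $T\delta\ge9$. If all $k$ moving blocks are used, the regret is at least $kcgN\ge c\eps T/4$. Otherwise every complete block costs at least $c\eps N$, and the regret is at least $c\eps T/2$.

\medskip
Taking the supremum over witnesses completes the proof. \qed

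\section{Proof of Theorem~\ref{thm:general}}

From here on, constants hidden in $\lesssim$ may depend on the problem, on $\Theta$ and $\rho$, and on a fixed exponent $\alpha$.

\paragraph{The exponents are at most $2/3$.}
In a non-trivial problem, some arm is optimal at one point and has a gap $y>0$ at another. Let $\Theta$ be the segment between them. Lemma~\ref{lem:chain} and the bound $\Psi_\eps\le\norm v^3$ give $\lambda^S_\Theta(8/k^3)\ge y/k^2$ for all $k$. By Theorem~\ref{thm:lower}, $\alpha_B\le\alpha_S\le2/3$. In particular, the term $T\delta$ in Theorem~\ref{thm:upper} does not affect the exponents. So Definition~\ref{def:exp} gives the same $\alpha_X$ if the regret per time-step is replaced by $\lambda^X_\Theta(\delta)$.

\paragraph{The threshold $1/2$.}
Mixing a design with an optimal arm shows that $\Psi_y\le(y/\eps)\Psi_\eps$ for $y\ge\eps$. A budget witness at speed $\delta$ therefore satisfies $\Psi_g\le\delta'$, where $\delta'=\delta(g/\eps)^2$. So $\lambda^S_\Theta(\delta')\ge g=\eps\sqrt{\delta'/\delta}$. This proves
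\begin{equation}\label{eq:sqrt}
\lambda^S_\Theta(\delta)\le\lambda^B_\Theta(\delta)\le\sup_{\delta'\ge\delta}\sqrt{\delta/\delta'}\;\lambda^S_\Theta(\delta').
\end{equation}
Since $\lambda^S_\Theta\le1$, a bound $\lambda^S_\Theta(\delta)\lesssim\delta^\alpha$ for small $\delta$ extends to all $\delta>0$. If $\alpha\le1/2$, then \eqref{eq:sqrt} transfers it to $\lambda^B_\Theta$. Hence $\alpha_B\ge\min\{\alpha_S,1/2\}$.

\paragraph{No exponent lies in $(0,1/4)$.}
Let $Z=\bigcap_a\ker M_a$. If some pair with $\theta'-\theta\in Z$ has $g>0$, then $\Psi_\eps=0$ for this pair and $\alpha_S=0$.

Otherwise, take $\theta,\theta'\in\Theta$ and let $w$ be the projection of $\theta'-\theta$ onto $Z^\perp$. If $\norm w\le\rho$, then $\theta'-w\in\Omega$ and $g(\theta,\theta'-w)=0$, so $g(\theta,\theta')\le2\norm w$. Since $g\le1$, we have $g(\theta,\theta')\lesssim\norm w$ in every case. Some fixed design has $G_p$ positive definite on $Z^\perp$. Using it with probability $\eps$ shows that $\Psi_\eps\gtrsim\eps\norm w^3\gtrsim\eps^4$ whenever $g\ge\eps$. Thus $\alpha_S\ge1/4$.

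\medskip
These three facts give the stated restrictions. Section~\ref{sec:examples} provides the examples. \qed

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

We first show that $\alpha_S\ge1/3$. Let $g(\theta,\theta+v)\ge\eps$ be attained by arm $a$, and let $b$ be optimal at $\theta+v$. Then $D=\ip{\phi_b-\phi_a}v=\Delta_a(\theta+v)+\Delta_b(\theta)$ satisfies $\eps\le D\le2\norm v$. Play $b$ with probability $\eps/(2D)$ and $a$ otherwise. This design costs at most $\eps$ at $\theta$, and it has $\norm v_{G_p}^2\ge\frac\eps{2D}\cdot\frac{D^2}2$. So $\Psi_\eps\ge\eps^3/8$, as required.

Next, for $0<\alpha<\alpha_S$ and $\theta,\theta'\in\Theta$, the definition of $\lambda^S$ gives
\begin{equation}\label{eq:H}
y\lesssim\Psi_y(\theta,\theta')^\alpha\ \text{ whenever }0<y\le g(\theta,\theta'),
\qquad\text{and hence}\qquad g(\theta,\theta')\lesssim\norm{\theta'-\theta}^{3\alpha}.
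\end{equation}

\begin{lemma}\label{lem:noblind}
If there is no blind move, then $\alpha_B=\alpha_S$.
\end{lemma}
\begin{proof}
Let $0<\alpha<\alpha_S$. An arm with $\phi_a=0$ that is optimal somewhere would be optimal everywhere, which is excluded. By compactness, $\norm{\phi_a}\gtrsim1$ for all arms that are optimal somewhere in $\Theta$.

Let $(\theta,\theta',\eps)$ be a budget witness in $\Theta$, and let $a$ attain $g=g(\theta,\theta')$. Let $w$ be the projection of $\theta'-\theta$ onto the span of $\phi_a$. If $\norm w\le\rho$, then $a$ is still optimal at $\theta'-w\in\Theta_\rho$, because no move is blind. Applying \eqref{eq:H} on $\Theta_\rho$ gives $g\lesssim\norm w^{3\alpha}$. This bound is trivial if $\norm w>\rho$.

Playing $a$ alone shows that $\Psi_\eps\gtrsim\norm w^3\gtrsim g^{1/\alpha}$. So $\delta\ge\eps\Psi_\eps/g\gtrsim\eps g^{1/\alpha-1}\ge\eps^{1/\alpha}$. Hence $\alpha_B\ge\alpha$.
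\end{proof}

\begin{lemma}\label{lem:blind}
If there is a blind move and $\alpha_S>1/2$, then $\alpha_B=1/2$ and $\alpha_S\le4/7$.
\end{lemma}
\begin{proof}
Fix $\alpha\in(1/2,\alpha_S)$. Let the blind move go from $\theta$ to $\theta+\ell u$, where $\norm u=1$ and $0<\ell\le2$. Identify $s\in\mathbb R$ with the point $\theta+su$. Choose $r\in(0,1]$ such that the segment $\Theta=[-2r,\ell+2r]$ lies in $\Omega$. Put $F(s)=\mu^*(\theta+su)$ and $z_b=\ip{\phi_b}u\in[-1,1]$.

By \eqref{eq:H} and $3\alpha>1$, the convex function $F$ is differentiable in the interior of $\Theta$, and hence continuously differentiable there. Moreover, $F'(s)=z_b$ for every arm $b$ that is optimal at $s$. Therefore
\[
g(s,s')=F(s')-F(s)-(s'-s)F'(s),\qquad F'(0)=0<F'(\ell).
\]

\emph{Step 1: cheap arms carry little signal where $F'$ is small.}
Let $s\in[0,\ell]$ and $0<t\le r$, with $F'(s)\le t$. Put $y=\max\{g(s,s+t),g(s,s-t)\}$. Every arm $b$ has non-negative gaps at $s\pm t$, so $t|z_b-F'(s)|\le\Delta_b(s)+y$. Thus
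\begin{equation}\label{eq:z}
|z_b|\le t+(\Delta_b(s)+y)/t .
\end{equation}
Since $z_b^2\le|z_b|$, this gives $\Psi_y(s,s\pm t)\le t^4+2t^2y$. If $y>t^2$, then \eqref{eq:H} yields $y\lesssim(t^2y)^\alpha$, and so $y\lesssim t^{2\alpha/(1-\alpha)}\le t^2$. Hence $y\lesssim t^2$ in every case.

Now suppose that $F'(s)\le m$, where $0<m\le r$. Apply \eqref{eq:z} with $t=\max\{m,r\sqrt{\Delta_b(s)}\}$ to get $z_b^2\lesssim m^2+\Delta_b(s)$. It follows that
\begin{equation}\label{eq:weak}
\Psi_\eps(s,s')\lesssim|s'-s|^3(m^2+\eps)\qquad\text{for all }s'\in\Theta\text{ and }\eps>0 .
\end{equation}

\emph{Step 2: the budget exponent.}
For small $\eps$, take $s=0$, $s'=\ell$ and $m=\sqrt\eps$ in \eqref{eq:weak}. Then $\Psi_\eps(0,\ell)\lesssim\eps$, while $g(0,\ell)$ is a positive constant. So $\lambda^B_\Theta(\delta)\gtrsim\sqrt\delta$ for small $\delta$, and $\alpha_B\le1/2$. Equality follows from \eqref{eq:sqrt}.

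\emph{Step 3: the slow exponent.}
Let $0<m<\min\{r^2,F'(\ell)\}$ and $t=\sqrt m$. Choose $s_m\in(0,\ell)$ with $F'(s_m)=m$, and let $k=\lfloor s_m/t\rfloor$. Since $F'$ is non-decreasing,
\[
\sum_{i=0}^kg\big(it,(i+2)t\big)\ge t\sum_{i=0}^k\big(F'((i+1)t)-F'(it)\big)\ge tm .
\]
The sum has at most $3/t$ terms. So one of them is at least $t^2m/3=m^2/3$. Its starting point satisfies $F'(it)\le m$, and \eqref{eq:weak} gives $\Psi_{m^2/3}\big(it,(i+2)t\big)\lesssim t^3m^2=m^{7/2}$. By \eqref{eq:H}, $m^2\lesssim m^{7\alpha/2}$. Letting $m\to0$ shows that $\alpha\le4/7$.
\end{proof}

If $\alpha_S\le1/2$, the two exponents agree by \eqref{eq:sqrt}. If $\alpha_S>1/2$, exactly one of Lemmas~\ref{lem:noblind} and~\ref{lem:blind} applies. Together with $1/3\le\alpha_S\le2/3$ and the examples of Section~\ref{sec:examples}, this proves Theorem~\ref{thm:bandit}. \qed

\end{document}
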